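# EFFICIENCY AND POST-SELECTION INFERENCE FOR FOCUSED FORECASTS FROM GAUSSIAN AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When a focus parameter depends on the observed past, one series is used to fit the candidate models, to choose among them and to form the focus. For zero-mean stationary Gaussian series with a positive, short-memory spectral density, we show that this reuse is asymptotically harmless for every method based on the periodogram ordinates. A linear form in the last $K$ of $n$ observations, with coefficients produced by any such method, behaves as it would on an independent series if $K\log n/n\to0$, and this condition is sharp. We then study nested autoregressions fitted by the discrete Whittle method. The narrow order tends to infinity, the wide order satisfies $K^2\log n/n\to0$, and the wide model has negligible bias. For nondegenerate foci with a fixed horizon, the standardised post-selection error is asymptotically normal, and a focused information criterion (FIC) attains the smallest asymptotic variance among all order selectors based on the periodogram and a short recent history. The FIC score also gives asymptotically honest confidence intervals, without sample splitting. They have the oracle length down to a floor of order $K^{1/4}n^{-1/2}$, which for one-step forecasts cannot be lowered. Both the AIC and the fully conditional FIC can be arbitrarily inefficient.

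*Key words and phrases.* Asymptotic efficiency, data-dependent focus, honest confidence intervals, model selection, same-realisation prediction, Whittle approximation.

## 1. INTRODUCTION AND SUMMARY

The focused information criterion of Claeskens & Hjort (2003) ranks models by estimates of the mean squared error for a chosen quantity; see Claeskens & Hjort (2026) for a review. Hermansen & Hjort (2015) carried it over to Gaussian time series. They pointed out that the natural foci are then data-dependent, of the form
$$\mu=\mathrm E\{g(Y_{n+1},\dots,Y_{n+h})\mid Y_n,Y_{n-1},\dots\}.\tag{1.1}$$
Examples are point forecasts, expected totals and exceedance probabilities. They proposed one criterion which averages over the recent history and another, the cFIC, which conditions on it.

Their work leaves three questions. First, may the same observations be used for fitting, selecting and conditioning? They set the last observations aside, and note that others postulate a second, independent series (their Remark 6.3 and Section 10F). Second, does the FIC find the best model? With a fixed list of candidates its scores remain random in the limit, so it cannot do so consistently. Third, how should uncertainty be reported afterwards? Their post-selection limits are nonlinear mixtures of normals. For ordinary parameters such laws cannot be estimated uniformly (Leeb & Pötscher, 2006), and honest intervals cannot adapt to the truth being simple (Low, 1997).

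We answer these questions for a growing list of autoregressions. The process is Gaussian with a positive, short-memory spectrum (Assumption 3.1). Parts (b)–(d) also need a narrow order tending to infinity, a nearly unbiased wide model of order $K=o\{(n/\log n)^{1/2}\}$, and a nondegenerate focus (Assumption 4.1).

(a) For linear forms in the last $K=o(n/\log n)$ values, the independent series gives the right limit laws for *every* method based on the periodogram ordinates (Theorem 3.2). The method need not be continuous, stable or consistent. The range of $K$ cannot be enlarged.

(b) An FIC which conditions on a short history, and averages over the rest, is asymptotically efficient. The standardised error after selection is normal (Theorem 4.3).

(c) The winning FIC score yields an honest confidence interval. It has the length of the oracle interval whenever the oracle variance is large compared with $K^{1/2}/n$ (Theorem 5.1). For one-step forecasts this floor is unavoidable (Theorem 5.2).

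(d) Neither the AIC nor the cFIC, conditioned on all $K$ lags, is efficient in general (Section 6).

The reason for (a) is that the periodogram discards the Fourier phases, and these supply fresh randomness for the recent history. The reason for (b) and (c) is that the error of a long autoregression, bias included, is multiplied by this history and so becomes centred normal noise.

Efficient order selection goes back to Shibata (1980), for one-step prediction of an independent series. In that setting Bhansali (1996) treats directly fitted multistep predictors, and Jirak & Köstenberger (2024) allow general weak dependence. Claeskens et al. (2007) construct an FIC for point forecasts, again with an independent series. The closest result is that of Ing & Wei (2005), who prove that the AIC is efficient for one-step prediction of the observed series. They control the dependence between the selected order and the history by a shape condition on the risk curve, their (K.6). We need no such condition, and we cover nonlinear foci and confidence intervals. Their theorem allows non-Gaussian noise and concerns exact mean squared errors, so it is not contained in ours. Like the FIC literature, we measure risk through limit distributions. Beutner et al. (2021) justify conditional intervals by sample splitting, in a fixed parametric model.

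Several ingredients are borrowed. Random phases underlie the surrogate data method (Theiler et al., 1992; Braun & Kulperger, 1997), and contiguity of the exact and Whittle laws is due to Choudhuri et al. (2004). Frequency weights for multistep errors appear in Haywood & Tunnicliffe Wilson (1997). Treating bias at a random design point as noise is familiar from regression (Nychka, 1988; Leeb, 2009; Cai et al., 2014). Confidence sets built from risk estimates, and their fourth-root barrier, are found in Li (1989) and Beran & Dümbgen (1998).

Section 2 gives an illustration, and Sections 3–6 treat (a)–(d) in turn. Section 7 contains remarks, and two technical proofs are in the Appendix.

## 2. FORECASTING NEXT YEAR'S TOTAL

Consider a monthly series with $Y_t=\theta\sum_{j\ge1}j^{-2}Y_{t-j}+\varepsilon_t$, where $0<\theta<6/\pi^2$. Let the focus be the expected total of the next $h$ values, and let the candidate orders run from $\log n$ to $K=n^{0.45}$.

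The best order is of size $n^{1/4}$, with a constant depending on $h$. By Proposition 6.1, the asymptotic variance after AIC selection exceeds that after FIC selection by the factor $(3+\lambda)/(4\lambda^{1/4})$, where $\lambda$ is close to $h$ for small $\theta$. For $h=12$ this factor is about two.

The interval of Section 5 has asymptotically exact coverage here. Its length is of order $n^{-3/8}$, with the same constant as if the best order and its risk were known. The usual interval from the wide model has length of order $n^{-0.275}$.

## 3. USING THE SAME SERIES TWICE

**3.1. Setting and regularity conditions.** Write $z=e^{\mathrm i\omega}$, and let $\int p$ be the average of $p$ over $[-\pi,\pi]$. For $p=\sum p_jz^j$ with real coefficients, put
$$|p|_2=\Big(\sum p_j^2\Big)^{1/2},\qquad \|p\|_*=\sum|p_j|+\Big(\sum|j|p_j^2\Big)^{1/2}.$$
The letters $c$ and $C$ denote positive constants, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We observe $Y=(Y_1,\dots,Y_n)$ from the stationary process
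$$\sum_{j\ge0}a_jY_{t-j}=\varepsilon_t,\qquad a_0=1,$$
with independent $\mathrm N(0,\sigma^2)$ innovations. Let $A=\sum a_jz^j$, $f=\sigma^2/|A|^2$ and $\gamma(j)=\int z^jf$. The law of $Y$ is $P=\mathrm N(0,\Sigma)$.

**Assumption 3.1.** The pair $(A,\sigma)$ may depend on $n$. It converges to a limit $(A_\circ,\sigma_\circ)$, with $\|A-A_\circ\|_*\to0$. Here $\|A_\circ\|_*<\infty$, $\sigma_\circ>0$, and $A_\circ$ has no zeros in the closed unit disc.

This covers fixed processes and local misspecification. Since every convergent sequence is allowed, the conclusions are uniform over compact sets of models.

The functions with $\|p\|_*<\infty$ form a Banach algebra in which nonvanishing elements are invertible. This follows from Wiener's lemma and the identity $\sum|j|p_j^2=\iint|p(\omega)-p(\omega')|^2/|z-z'|^2$. Hence $f$ converges uniformly to a positive continuous function, and
$$\lim_{r\to\infty}\limsup_n\sum_{j>r}\{|a_j|+ja_j^2+|\gamma(j)|+j\gamma(j)^2\}=0.\tag{3.1}$$

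Let $I$ be the vector of ordinates $I_j=n^{-1}|\sum_tY_te^{-\mathrm it\omega_j}|^2$ at $\omega_j=2\pi j/n$. Define
$$\mathbb I(p)=n^{-1}\sum_{j=0}^{n-1}p(\omega_j)I_j,\qquad \mathcal E(p)=\mathbb I(p)-\int pf .$$
We compare $P$ with the Whittle law $Q=\mathrm N(0,\Gamma)$. Here $\Gamma$ is the circulant matrix with eigenvalues $\tilde f(\omega_j)$, where $\tilde f=\sum_{|j|\le n/4}\gamma(j)z^j$. Under $Q$ the variables $I_j/\tilde f(\omega_j)$, $0\le j\le n/2$, are independent unit exponentials, and the phases are uniform and independent of each other and of $I$. At $j=0$ and $j=n/2$ one has instead $\chi_1^2$ variables and random signs.

**3.2. The periodogram and the recent history.** Let $H$ consist of the last $K$ observations and $U$ of the last $q$, where $1\le q\le K$. A method may use all the information in $\mathcal G=\sigma(I,U)$. Primes refer to an independent copy $Y'$ of $Y$, while $I$ is always computed from $Y$.

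**Theorem 3.2.** *Let Assumption 3.1 hold, with $K\to\infty$ and $q^2K\log n/n\to0$. Then*
$$\mathrm E\big[\chi(I,U)e^{\mathrm i\,v(I,U)^{\rm t}H}\big]-\mathrm E\big[\chi(I,U')e^{\mathrm i\,v(I,U')^{\rm t}H'}\big]\to0,\tag{3.2}$$
*uniformly over measurable complex $\chi$ with $|\chi|\le1$ and measurable $v$ with values in $\mathbb R^K$. Also, the total variation distance between the laws of $I$ under $P$ and $Q$ tends to zero.*

*Proof.* Put $\epsilon=K\log n/n$, and choose $T\to\infty$ with $T^2q^2\epsilon\to0$. Let $\mathcal V$ be the space of vectors in $\mathbb R^n$ supported on the first $K$ and last $K$ coordinates. Identify $\mathbb R^q$ with the last $q$ coordinates. We consider all functions
$$F(I,Y)=\chi(I,U)\exp\{\mathrm i\,v(I,U)^{\rm t}Y\}$$
with $v$ taking values in $\mathcal V$.

*Step 1: two estimates under $Q$.* Fix $I$ in the event of Lemma 8.1. For $u\in\mathcal V$ write $\hat u=\sum u_tz^t$. Given $I$, the form $u^{\rm t}Y$ is a sum of independent cosines with uniform phases and amplitudes
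$$x_j=2|\hat u(\omega_j)|(I_j/n)^{1/2},\qquad0<j<n/2,$$
plus at most two terms with random signs. Since $|\hat u|^2\le2K|u|^2$, every squared amplitude is at most $C\epsilon|u|^2$. At the Fourier frequencies $|\hat u|^2$ agrees with a nonnegative trigonometric polynomial of degree below $2K$. By the lemma, the conditional variance is therefore $u^{\rm t}\Gamma u+O(\epsilon^{1/2}|u|^2)$. In particular $c|u|^2\le\sum x_j^2\le C|u|^2$.

Let $\varphi_I(u)=\mathrm E_Q(e^{\mathrm iu^{\rm t}Y}\mid I)$ and $\varphi(u)=\exp(-\frac12u^{\rm t}\Gamma u)$, now for $u\in\mathcal V+\mathrm i\mathcal V$. The summands are symmetric. Expanding the logarithm of each factor gives
$$\varphi_I(u)/\varphi(u)=\exp\{O(\epsilon^{1/2}|u|^2+\epsilon|u|^4)\}=1+o(1)\quad\text{for }|u|^2\le CTq.\tag{3.3}$$

Next take $\theta\in\mathbb R^q$ with $|\theta|^2\le CTq$, and tilt the conditional law by $e^{\theta^{\rm t}U}$. The phases stay independent, with von Mises laws of concentration at most one. For all such laws,
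$$|\mathrm Ee^{\mathrm ix\cos\Theta}|\le(1+x^2)^{-c}.$$
Indeed, the left side is at most $1-cx^2$ near zero, is bounded away from one on compact sets not containing zero, and is $O(|x|^{-1/2})$ by van der Corput's lemma.

For any $\lambda\ge C\epsilon$, concavity gives $\log(1+x_j^2)\ge x_j^2(\lambda|u|^2)^{-1}\log(1+\lambda|u|^2)$. Sum over $j$ and take $\lambda$ to be a suitable multiple of $1/q$. This yields
$$|\varphi_I(u-\mathrm i\theta)|\le\varphi_I(-\mathrm i\theta)\,(1+c|u|^2/q)^{-2q}\quad\text{for all }u\in\mathcal V.\tag{3.4}$$
The same bound holds with $\varphi$ in place of $\varphi_I$.

*Step 2: the result under $Q$.* By (3.4), $U$ has a conditional density given $I$. Let $\pi_I(v,x)$ be this density at $x$, multiplied by $\mathrm E_Q(e^{\mathrm iv^{\rm t}Y}\mid I,U=x)$. Fourier inversion gives
$$\pi_I(v,x)=(2\pi)^{-q}e^{-\theta^{\rm t}x}\int_{\mathbb R^q}e^{-\mathrm it^{\rm t}x}\varphi_I(v+t-\mathrm i\theta)\,dt.$$
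Both sides are continuous in $v$, so one exceptional null set of $x$ serves for all $v$. Define $\pi(v,x)$ in the same way from $\varphi$.

For $|x|^2\le Tq$ choose $\theta=(\mathrm{Var}_QU)^{-1}x$. Then
$$\pi(0,x)=(2\pi)^{-q}e^{-\theta^{\rm t}x}\varphi(-\mathrm i\theta)\int_{\mathbb R^q}\varphi(t)\,dt,$$
and the last integral is at least $c^q$. We split the integral for $\pi_I-\pi$ in two. Where $|v+t|^2\le Tq$, use (3.3) together with
$$|\varphi(v+t-\mathrm i\theta)|=\varphi(v+t)\varphi(-\mathrm i\theta),\qquad\int_{\mathbb R^q}\varphi(v+t)\,dt\le\int_{\mathbb R^q}\varphi(t)\,dt.$$
Elsewhere use (3.4) and $\int_{\mathbb R^q}(1+c|t|^2/q)^{-q}dt\le C^q$. The result is
$$\sup_{v\in\mathcal V}|\pi_I(v,x)-\pi(v,x)|\le\{o(1)+(C/T)^q\}\,\pi(0,x).$$
Insert $v=v(I,x)$, multiply by $\chi(I,x)$ and integrate. Since $Q(|U|^2>Tq)\le C/T$, we obtain
$$\mathrm E_QF(I,Y)-\mathrm E_{Q\otimes Q}F(I,Y')\to0\quad\text{uniformly in }F.\tag{3.5}$$

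*Step 3: from $Q$ to $P$.* The difference $\Sigma-\Gamma$ has two parts. One is the Toeplitz matrix of $f-\tilde f$, with squared Hilbert–Schmidt norm at most $2n\sum_{j>n/4}\gamma(j)^2\to0$. The other lies in the off-diagonal corners, where $-\gamma(j)$ occurs $2j$ times for $1\le j\le n/4$.

Fix a small $\delta>0$. By (3.1) there are a fixed $r$ and a symmetric matrix $D$, supported on the first and last $r$ indices, with $\|\Sigma-\Gamma-D\|_{\rm HS}\le\delta$ for large $n$. By Pinsker's inequality, $P$ is within $C\delta$ of $\mathrm N(0,\Gamma+D)$ in total variation. Moreover,
$$(\Gamma+D)^{-1}-\Gamma^{-1}=-\Gamma^{-1}\{D-D(\Gamma+D)^{-1}D\}\Gamma^{-1}.$$
So the density of $\mathrm N(0,\Gamma+D)$ with respect to $Q$ depends only on the vector $W$ of the $2r$ outer coordinates of $\Gamma^{-1}Y$. It therefore equals the ratio of the two normal densities of $W$.

It suffices to argue along subsequences, so we may assume that the two covariance matrices of $W$ converge. Their limits are nonsingular. For large $n$ the density is then within $\delta$, in $L^1(Q)$, of $\Lambda(W)$ for a fixed smooth $\Lambda$ of compact support.

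Now replace $\Gamma^{-1}$ by the circulant matrix whose symbol is the Fejér mean of $1/f$ of degree $K-r$. This changes $W$ by $o(1)$ in mean square, and turns its components into linear forms from $\mathcal V$. By Fourier inversion $\Lambda(W)$ is then a mixture of functions $e^{\mathrm iu^{\rm t}Y}$, $u\in\mathcal V$, under a complex measure of fixed finite total variation. Applying (3.5) to each $Fe^{\mathrm iu^{\rm t}Y}$ gives
$$\limsup_n\sup_F|\mathrm E_PF(I,Y)-\mathrm E_{Q\otimes P}F(I,Y')|\le C\delta .$$
Let $\delta\to0$. The case $F=\chi(I)$ is the total variation statement. That statement allows $Q\otimes P$ to be replaced by $P\otimes P$, which proves (3.2). $\square$

We say that $Z_n\to_d\mathrm N(0,1)$ *given* $\mathcal G$ if $\sup_x|\Pr(Z_n\le x\mid\mathcal G)-\Phi(x)|\to0$ in probability. Adding $o_P(1)$ to $Z_n$ preserves this property. For a nonrandom $v$, define $\ell(v)$ and $\tau(v)$ by
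$$\mathrm E(v^{\rm t}H\mid U)=\ell(v)^{\rm t}U,\qquad\mathrm{Var}(v^{\rm t}H\mid U)=\tau(v)^2.$$

**Corollary 3.3.** *Under the conditions of Theorem 3.2, let $v$ be $\mathcal G$-measurable with $\Pr\{\tau(v)>0\}\to1$. Then $Z_n=\{v^{\rm t}H-\ell(v)^{\rm t}U\}/\tau(v)\to_d\mathrm N(0,1)$ given $\mathcal G$.*

*Proof.* Apply (3.2) to $sv/\tau(v)$ and $\chi\exp\{-\mathrm is\,\ell(v)^{\rm t}U/\tau(v)\}$, and then to $0$ and $\chi$. This gives $\mathrm E\chi(e^{\mathrm isZ_n}-e^{-s^2/2})\to0$ uniformly in $\chi$. Hence the conditional characteristic function converges to $e^{-s^2/2}$ in $L^1$, for each $s$. $\square$

**Proposition 3.4.** *If $K\log n/n\not\to0$, then (3.2) fails for standard white noise, with $\chi=1$ and a unit vector $v$ depending on $I$ only.*

*Proof.* Passing to a subsequence and using fewer lags, we may take $K=\lfloor\kappa n/\log n\rfloor$ with $\kappa>0$. Divide the Fourier frequencies in $[\pi/4,3\pi/4]$ into blocks of length $\lfloor M\log n\rfloor$, and put $\delta=1/(2M)$. All ordinates in a given block exceed $\delta$ with probability at least $n^{-1/2}$. So some block has this property with probability tending to one. Choose the first such block, with centre $\vartheta$. Given the choice, its ordinates are independent unit exponentials shifted by $\delta$.

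Let $v$ be the unit vector proportional to $\cos(\vartheta t)$ times a triangular taper. Then $|\hat v(\omega)|^2\le CK(1+K|\omega-\vartheta|)^{-4}$ on $[0,\pi]$. The weights $2|\hat v(\omega_j)|^2/n$ are $O(1/\log n)$, and their sum over the block is at least $1-C(\kappa M)^{-3}-o(1)$. For large fixed $M$ the block thus contributes at least $1+\delta/2+o_P(1)$ to the conditional variance, through uniformly negligible terms. Hence
$$|\mathrm E(e^{\mathrm iv^{\rm t}H}\mid I)|\le e^{-(1+\delta/2)/2}+o_P(1),$$
whereas $\mathrm Ee^{\mathrm iv^{\rm t}H'}=e^{-1/2}$. $\square$

## 4. THE FIC WITH MANY CANDIDATE MODELS

**4.1. Foci, risk and the criterion.** Fix $h$, and let $g$ in (1.1) be measurable with at most polynomial growth. Given the past, the next $h$ values are $\mathrm N(m,V)$ with $V=\sigma^2\Psi\Psi^{\rm t}$. Here $\Psi$ is the lower triangular Toeplitz matrix formed from the first $h$ coefficients of $1/A=\sum\psi_jz^j$. Thus $\mu=G(m,V)$ for a smooth function $G$. The focus will enter through the weight function
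$$w(\omega)=\Big|\sum_{l=1}^h\nu_lz^l\Big|^2,\qquad\text{where }\nu=\Psi^{\rm t}\nabla_mG(m,V).\tag{4.1}$$
For nonlinear $g$ this weight is random, since it depends on the current forecasts $m$.

The candidates are the autoregressions of orders $k_0\le k\le K$. Let $\mathcal P_k$ be the real span of $z,\dots,z^k$. The discrete Whittle estimate $\hat A_k$ minimises $\mathbb I(|p|^2)$ over $p\in1+\mathcal P_k$, and $\hat\sigma_k^2$ is the minimum value. Equivalently, these solve the Yule–Walker equations with circular autocovariances. The fitted model gives $\hat\mu_k=G(\hat m_k,\hat V_k)$. All $n$ observations are used throughout.

Write $\langle p,p'\rangle_w=\int p\,\overline{p'}\,wf$ and $\|p\|_w^2=\langle p,p\rangle_w$, omitting the subscript when $w=1$. Let $\Pi_k$ be the orthogonal projection on $\mathcal P_k$ for $\langle\cdot,\cdot\rangle$, and let $A_k$ minimise $\|p\|$ over $1+\mathcal P_k$. Put
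$$B_k=\|A_k-A\|^2,\qquad L(k)=B_k+\frac{\sigma^2k}n,\qquad R_w(k)=\|A_k-A\|_w^2+\frac{\sigma^2k}n\int w .$$
We write $R=R_w$ for the weight (4.1), and $L^*$ and $R^*$ for the minima over $k_0\le k\le K$.

**Assumption 4.1.** (i) $q\to\infty$, $q^2/k_0\to0$ and $K^2\log n/n\to0$. (ii) $B_K/L^*\to0$. (iii) Under the limit model, $\min_\omega w(\omega)>0$ with probability one.

The narrow order may grow arbitrarily slowly. Condition (ii) relaxes the usual FIC requirement that the wide model be true. It holds, for example, if $\sum j^{2\beta}a_j^2$ is bounded for some $\beta>1$ and $K\ge n^{1/(2\beta)}$. Condition (iii) always holds for the one-step mean and for one-step exceedance probabilities. For the $h$-step mean it says that $\sum_{j<h}\psi_jz^j$ has no zero on the unit circle.

Let $\hat\nu$ and $\hat w$ be computed from (4.1) with the fitted model of order $q$. They are $\mathcal G$-measurable. Define
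$$\mathrm{FIC}_w(k)=\mathbb I\big(|\hat A_k-\hat A_K|^2w\big)+\frac{2k-K}n\,\hat\sigma_K^2\int w,\tag{4.2}$$
put $\mathrm{FIC}=\mathrm{FIC}_{\hat w}$, and let $\hat k$ be its smallest minimiser. This follows the recipe of Hermansen & Hjort (2015, Section 6). The squared distance to the wide fit is corrected for its noise, and the variance of the candidate is added. The difference is that (4.2) conditions on the last $q$ observations and averages over the remaining lags.

**4.2. Efficiency.** Let $\mathcal W$ be the space of real even trigonometric polynomials of degree below $h$, and put $D_k=\hat A_k-A_K$. The next result is proved in the Appendix.

**Proposition 4.2.** *Under Assumptions 3.1 and 4.1(i)–(ii), $\max_kL(k)\to0$. The following hold uniformly for $k_0\le k\le K$ and for $w$ in bounded subsets of $\mathcal W$.*

*(i) $\|D_k\|_w^2=R_w(k)+o_P\{L(k)\}$.*

*(ii) $\mathrm{FIC}_w(k)=R_w(k)+\sigma^2(2K)^{1/2}n^{-1}N_n(w)+o_P\{L(k)\}$. Here $N_n(w)$ is a function of $I$, linear in $w$ and free of $k$, and $N_n(w)\to_d\mathrm N(0,\int w^2)$ for each fixed $w$.*

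*(iii) The first $h$ coefficients of $D_k$, and $\hat\sigma_k^2-\sigma^2$, are $o_P\{L(k)^{1/2}\}$. Also $q\|\Pi_{q+h}D_k\|^2=o_P\{L(k)\}$.*

*Finally, $q\|\hat A_q-A_q\|^2$ and $\hat\sigma_q^2-\sigma^2$ tend to zero in probability.*

**Theorem 4.3.** *Let Assumptions 3.1 and 4.1 hold. For every $\mathcal G$-measurable order $\tilde k$ in $\{k_0,\dots,K\}$,*
$$\frac{\hat\mu_{\tilde k}-\mu}{R(\tilde k)^{1/2}}\to_d\mathrm N(0,1)\quad\text{given }\mathcal G.\tag{4.3}$$
*The FIC order satisfies $R(\hat k)/R^*\to1$ in probability. Consequently, for every $x>0$,*
$$\limsup_n\Pr\{|\hat\mu_{\tilde k}-\mu|\le x\sqrt{R^*}\}\le2\Phi(x)-1=\lim_n\Pr\{|\hat\mu_{\hat k}-\mu|\le x\sqrt{R^*}\}.$$

*Proof.* Consider two autoregressive operators with coefficients $a'_j$ and $a''_j=a'_j+d_j$, and forecasts $m'$ and $m''$. Subtracting their forecast recursions gives
$$\sum_{j<l}a''_j(m''-m')_{l-j}=-\sum_{j<l}d_jm'_{l-j}-X_l,\qquad X_l=\sum_{j\ge l}d_jY_{n+l-j},\tag{4.4}$$
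for $l=1,\dots,h$. Hence the forecasts from $A_k$ differ from $m$ by $O(B_k^{1/2})$ in root mean square. For the pair $A_q,\hat A_q$ we have $|X_l|\le|\hat A_q-A_q|_2|U|=o_P(1)$. It follows that $\hat\nu-\nu$ and $\hat w-w$ tend to zero in probability.

The weight $w$ converges in distribution to its counterpart in the limit model, so $\max w$ and $1/\min w$ are $O_P(1)$. Since $R(k)\ge L(k)\min w$, a remainder $o_P\{L(k)\}$ is also $o_P\{R(k)\}$. In particular $R_{\hat w}(k)/R(k)\to1$ uniformly in $k$.

Now take the pair $A_K,\hat A_{\tilde k}$, so that $d=D_{\tilde k}$, and write $L=L(\tilde k)$. Let $b\in\mathbb R^h$ be $\mathcal G$-measurable and $O_P(1)$, and put $w_b=|\sum b_lz^l|^2$. Then $b^{\rm t}X=v^{\rm t}H$ for a $\mathcal G$-measurable $v$. To evaluate $\ell(v)$ and $\tau(v)$ we treat $b$ and $d$ as constants.

By Proposition 4.2(iii), $b^{\rm t}X$ differs from $\sum_lb_l\sum_{j\ge1}d_jY_{n+l-j}$ by a combination of $Y_{n+1},\dots,Y_{n+h}$ with coefficients $o_P(L^{1/2})$. The double sum has variance $\|d\|_{w_b}^2$. Its covariance with $Y_{n-t}$ is $\sum_lb_l\langle d,z^{l+t}\rangle$. For $0\le t<q$ these covariances form a vector of length at most $C|b|\,\|\Pi_{q+h}d\|=o_P\{(L/q)^{1/2}\}$. We also have $|U|=O_P(q^{1/2})$ and $\mathrm E(Y_{n+l}\mid U)=O_P(1)$. Therefore
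$$\ell(v)^{\rm t}U=o_P(L^{1/2}),\qquad\tau(v)^2=R_{w_b}(\tilde k)+o_P(L).\tag{4.5}$$

Taking coordinate vectors for $b$, Corollary 3.3 gives $X=O_P(L^{1/2})$. By (4.4), Proposition 4.2(iii) and $B_K=o(L^*)$,
$$\hat m_{\tilde k}-m=-\Psi X+o_P(L^{1/2}),\qquad\hat V_{\tilde k}-V=o_P(L^{1/2}).$$
A Taylor expansion of $G$ now yields $\hat\mu_{\tilde k}-\mu=-\hat\nu^{\rm t}X+o_P(L^{1/2})$. Corollary 3.3 and (4.5), with $b=\hat\nu$, prove (4.3).

By Proposition 4.2(ii), $\mathrm{FIC}(k)$ equals $R(k)\{1+o_P(1)\}$ uniformly in $k$, apart from a term free of $k$. Hence $R(\hat k)/R^*\to1$. The last assertion follows because $R(\tilde k)\ge R^*$. $\square$

The competitors in Theorem 4.3 include all deterministic orders, and the AIC, the BIC and any other selector computed from the Whittle fits. The risk curve may be flat or have several minima.

## 5. CONFIDENCE INTERVALS AFTER SELECTION

The limit in (4.3) is centred, although the selected model is biased. So an interval requires only an estimate of $R(\tilde k)$, and the FIC score is one. By Proposition 4.2(ii), the noise common to all scores has estimated standard deviation
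$$\hat s=\hat\sigma_K^2\Big(2K\int\hat w^2\Big)^{1/2}\Big/n .$$
With $c_\alpha=\Phi^{-1}(1-\alpha/2)$, define
$$\mathrm{CI}(k)=\hat\mu_k\pm c_\alpha\big[\max\{\mathrm{FIC}(k)+c_\alpha\hat s,\,0\}\big]^{1/2}.\tag{5.1}$$

**Theorem 5.1.** *Let Assumptions 3.1 and 4.1 hold, and let $0<\alpha\le0.2$. Then*
$$\liminf_n\Pr\{\mu\in\mathrm{CI}(\hat k)\}\ge1-\alpha,$$
*and the half-length is $c_\alpha[R^*\{1+o_P(1)\}+O_P(K^{1/2}/n)]^{1/2}$. If $nL^*/K^{1/2}\to\infty$, the coverage tends to $1-\alpha$ and the half-length is $c_\alpha\sqrt{R^*}\{1+o_P(1)\}$. For an arbitrary $\mathcal G$-measurable order $\tilde k$ in $\{k_0,\dots,K\}$, the lower limit of the coverage of $\mathrm{CI}(\tilde k)$ is at least $(1-\alpha)(1-\alpha/2)$.*

*Proof.* The statements about length follow from Proposition 4.2(ii) and Theorem 4.3.

Let $w'$ be the weight (4.1) with $m$ replaced by $\mathrm E(m\mid U)$. It is a function of $U$. Also $w'-w\to0$ in probability, because the forecasts from $A_q$ approximate $m$ in mean square. Put
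$$s=\sigma^2\Big(2K\int w'^2\Big)^{1/2}\Big/n,\qquad N=N_n(w')\Big/\Big(\int w'^2\Big)^{1/2},\qquad\lambda=\frac{R'}{R'+s}.$$
Here $R'=\min_kR_{w'}(k)$ for the FIC order, and $R'=R_{w'}(\tilde k)$ for a general order. Let $Z$ be the ratio in (4.3), and put $T=Z^2/c_\alpha^2-1$. After division by $c_\alpha^2(R'+s)$, the inequality $(\hat\mu-\mu)^2\le c_\alpha^2(\mathrm{FIC}+c_\alpha\hat s)$ becomes
$$\lambda T\le(1-\lambda)(N+c_\alpha)+o_P(1).\tag{5.2}$$

By (3.2) with $v=0$, the laws of $(I,U)$ and $(I,U')$ merge in total variation. By linearity, $N_n$ converges jointly on $\mathcal W$. Hence, along subsequences, $(\lambda,N,Z)$ has a limit in which $N$ and $Z$ are standard normal and $Z$ is independent of $(\lambda,N)$. We keep the same symbols for the limit. The event $\{T<0,\ N>-c_\alpha\}$ gives the bound for general orders.

For the FIC order, $\lambda$ is a function of $U$, so all three limit variables are independent. The difference between the two sides of (5.2) then has a continuous limit law. It remains to show that $\Pr\{\lambda T\le(1-\lambda)(N+c_\alpha)\}\ge1-\alpha$ for each fixed $\lambda\in[0,1]$. At $\lambda=1$ there is equality, which gives the claim of exact coverage. At $\lambda=0$ the probability is $1-\alpha/2$.

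Otherwise put $S=(1-\lambda)(N+c_\alpha)/\lambda$, with positive and negative parts $S_\pm$. Let $F_+(u)=\Pr(0<T\le u)$ and $F_-(u)=\Pr(-u<T\le0)$. Then
$$\Pr(T\le S)=1-\alpha+\mathrm EF_+(S_+)-\mathrm EF_-(S_-).$$
The density of $T$ decreases on $(-1,\infty)$, so $F_-/F_+$ is largest at $u=1$. Since $\Pr(Z^2>2c_\alpha^2)\le\alpha e^{-c_\alpha^2/2}\le\alpha/2$, we get $F_-\le\{2(1-\alpha)/\alpha\}F_+$. Log-concavity of $\Phi$ gives $\Pr(S<-u)\le\{\alpha/(2-\alpha)\}\Pr(S>u)$ for $u\ge0$. Together these imply
$$\mathrm EF_-(S_-)\le\frac{2(1-\alpha)}{2-\alpha}\,\mathrm EF_+(S_+)\le\mathrm EF_+(S_+).\qquad\square$$

The theorem holds along every sequence of models satisfying the assumptions, and this is the sense in which (5.1) is honest. For the one-step mean, for example, coverage is uniform over
$$\Big\{\sum j^{2\beta}a_j^2\le M,\quad\min_{|z|\le1}|A(z)|\ge1/M,\quad1/M\le\sigma\le M\Big\}$$
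when $\beta>1$, $K\ge n^{1/(2\beta)}$ and Assumption 4.1(i) holds. The next result shows that the term $K^{1/2}/n$ is necessary. It applies to all intervals, including those which use the phases.

**Theorem 5.2.** *Let $\mu$ be the one-step conditional mean, with $K\to\infty$ and $K^2/n\to0$. Suppose an interval has asymptotic coverage at least $1-\alpha$ along every sequence of autoregressions of order at most $K$ satisfying Assumption 3.1. Then, under any fixed causal autoregression of finite order, there is a constant $C$ such that for all $\delta>0$,*
$$\limsup_n\Pr(\text{length}<\delta K^{1/4}n^{-1/2})\le2\alpha+C\delta^{2/3}.$$

*Proof.* Let the fixed model have operator $A_\circ$ of order $r$, law $P_\circ$ and conditional mean $\mu_\circ$. By rescaling take $\sigma=1$. Put $J=K-r$ and $\theta^2=\rho/(nK^{1/2})$ with $\rho>0$. Consider the random alternative
$$A_\zeta=A_\circ\Big(1+\theta\sum_{j=1}^J\zeta_jz^j\Big),\qquad\zeta\sim\mathrm N_J(0,\mathrm{Id}).$$
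The set $J/2\le|\zeta|^2\le2J$ has prior probability tending to one. On it $\|A_\zeta-A_\circ\|_*=O(\theta K)\to0$, so the coverage requirement applies uniformly there. On the same set, the law of the first $K$ observations is within $O(\theta K)$ of its law under $P_\circ$ in total variation. To bound the distance from the mixture to $P_\circ$, we may therefore draw these observations from $P_\circ$ and then follow the recursion $A_\zeta$.

Let $e_t$ be the residuals under $A_\circ$, and let $x_t=(e_{t-1},\dots,e_{t-J})^{\rm t}$. Put $S=\sum_{t>K}x_tx_t^{\rm t}$ and $s=\sum_{t>K}e_tx_t$. The likelihood ratio of the mixture is
$$\det(\mathrm{Id}+\theta^2S)^{-1/2}\exp\{\tfrac12\theta^2s^{\rm t}(\mathrm{Id}+\theta^2S)^{-1}s\}.$$
Under $P_\circ$ we have $\mathrm E|s|^2=\mathrm E\,\mathrm{tr}\,S$, $\mathrm E|s|^4\le Cn^2K^2$ and $\mathrm E\|S\|^2\le C(n^2+nK^2)\le Cn^2$. Use $\log\det(\mathrm{Id}+\theta^2S)\le\theta^2\mathrm{tr}\,S$ and $(\mathrm{Id}+\theta^2S)^{-1}\ge\mathrm{Id}-\theta^2S$. The Kullback–Leibler divergence from $P_\circ$ to the mixture is then at most $\frac12\theta^4\mathrm E\,s^{\rm t}Ss\le C\rho^2$. So the total variation distance is at most $C\rho+o(1)$.

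The event that the interval contains $\mu_\circ$ and is shorter than $\delta K^{1/4}n^{-1/2}$ depends on the data alone. Under $A_\zeta$ it implies that either $\mu$ is not covered or $|\mu-\mu_\circ|<\delta K^{1/4}n^{-1/2}$. For $\zeta$ in the set above, $\mu-\mu_\circ=-\theta\zeta^{\rm t}x_{n+1}$ is normal with variance at least $c\rho K^{1/2}/n$. Hence the event has $P_\circ$-probability at most $\alpha+C\delta\rho^{-1/2}+C\rho+o(1)$. Add the noncoverage probability under $P_\circ$, and take $\rho=\delta^{2/3}$. $\square$

## 6. THE AIC AND THE FULLY CONDITIONAL FIC

We first show that ignoring the focus can be costly. Let $k_{\rm AIC}$ minimise $\log\hat\sigma_k^2+2k/n$ over the candidates.

**Proposition 6.1.** *Let $\sigma$ be fixed and $a_j=-\theta j^{-\beta}$ for $j\ge1$, with $\beta>1$ and $0<\theta<1/\sum j^{-\beta}$. Let $g$ be linear, let Assumption 4.1(i) and (iii) hold, and suppose $k_0\ll n^{1/(2\beta)}\ll K$. With $\lambda=w(0)/\int w$,*
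$$\frac{R(k_{\rm AIC})}{R^*}\to\frac{2\beta-1+\lambda}{2\beta\lambda^{1/(2\beta)}}\quad\text{in probability}.$$
*The limit exceeds one unless $\lambda=1$. For the total of the next $h$ values, condition (iii) holds and the limit tends to infinity with $h$.*

*Proof.* Put $t_k=\sum_{j>k}a_jz^j$, so that $A_k-A=\Pi_kt_k-t_k$. Since $|(1-z)t_k|_2=o(|t_k|_2)$, the densities $|t_k|^2/|t_k|_2^2$ concentrate at $\omega=0$. Thus $|\{f-f(0)\}t_k|_2=o(|t_k|_2)$, which gives $\|\Pi_kt_k\|=o(|t_k|_2)$. Therefore
$$\|A_k-A\|_w^2\sim w(0)f(0)\theta^2k^{1-2\beta}/(2\beta-1).$$
In particular Assumption 4.1(ii) holds. Let $k^*$ minimise $L$ and put $x=k/k^*$. Then $R(k)$ is asymptotically proportional to $x+\lambda x^{1-2\beta}/(2\beta-1)$, which is smallest at $x=\lambda^{1/(2\beta)}$.

We have $\mathbb I(|\hat A_k-\hat A_K|^2)=\hat\sigma_k^2-\hat\sigma_K^2$. By Proposition 4.2 with $w=1$, the AIC difference between orders $k$ and $k^*$, multiplied by $\sigma^2$, is $L(k)-L^*+o_P\{L(k)\}$ uniformly. So $L(k_{\rm AIC})/L^*\to1$, and hence $k_{\rm AIC}/k^*\to1$. Comparing $x=1$ with the minimiser gives the formula.

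For the total, $\nu_l=\psi_0+\dots+\psi_{h-l}$, where the $\psi_j$ are positive and summable. The $\nu_l$ decrease strictly, so $w>0$ by the Eneström–Kakeya theorem. Also $\lambda=(\sum\nu_l)^2/\sum\nu_l^2\sim h$. $\square$

Conditioning on too much can cost even the rate of convergence. For the one-step mean, let $H_k$ contain the last $k$ observations, let $\hat\Sigma_k$ be the circular sample covariance matrix, and put $v_k=\hat\sigma_K^2H_k^{\rm t}\hat\Sigma_k^{-1}H_k/n$. Criterion (6.8) of Hermansen & Hjort (2015), divided by $n$, is then
$$\mathrm{cFIC}(k)=v_k+\{(\hat\mu_k-\hat\mu_K)^2-(v_K-v_k)\}.$$
Their modified version truncates the expression in braces at zero.

**Proposition 6.2.** *Under Assumptions 3.1 and 4.1, for the one-step mean, the minimiser $\check k$ of either version satisfies*
$$\liminf_n\Pr\{|\hat\mu_{\check k}-\mu|\ge\tfrac12\sigma(K/n)^{1/2}\}\ge2\Phi(-2).$$
*Hence $(\hat\mu_{\check k}-\mu)/\sqrt{R^*}$ is not tight when $L^*=o(K/n)$.*

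*Proof.* Comparison with the score of the wide model gives $(\hat\mu_{\check k}-\hat\mu_K)^2\le2v_K$. By Lemma 8.1 and Theorem 3.2, $\hat\Sigma_K$ is consistent in operator norm, so $v_K=\{1+o_P(1)\}\sigma^2K/n$. By (4.3), $|\hat\mu_K-\mu|>2v_K^{1/2}$ with limiting probability $2\Phi(-2)$. On that event $|\hat\mu_{\check k}-\mu|\ge(2-\sqrt2)v_K^{1/2}$. $\square$

## 7. CONCLUDING REMARKS

*A. The meaning of coverage.* The probability in Theorem 5.1 is over the whole series, including the history on which $\mu$ depends. No coverage is claimed for each fixed value of all $K$ lags. With those held fixed, $\mu$ is an ordinary parameter, which is the setting of the negative results cited in Section 1.

*B. Other candidate models.* Theorem 3.2 applies to linear forecasts from subset searches, penalised fits, model averages and truncated ARMA predictors, provided their coefficients are computed from the periodogram ordinates. The efficiency and coverage theorems are proved only for nested autoregressions. Other lists require their own risk estimates.

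*C. Extensions.* We have not proved convergence of exact mean squared errors, nor treated selectors computed from the exact likelihood. Weights with zeros, growing horizons and long memory are also excluded. For locally stationary processes one would need a local form of the phase argument.

## 8. APPENDIX

**Lemma 8.1.** *Let Assumption 3.1 hold and $\epsilon=K\log n/n\to0$. With $Q$-probability tending to one, $\max_jI_j\le C\log n$, and $|\mathcal E(p)|\le C\epsilon^{1/2}\int|p|$ for all trigonometric polynomials $p$ of degree at most $2K$.*

*Proof.* The first claim is a union bound. Let $\mathcal K$ be a de la Vallée Poussin kernel of degree at most $4K$ which reproduces these polynomials. Then $\sup|\mathcal K|\le CK$ and $\int\mathcal K^2\le CK$. We have $\mathcal E(p)=\int p\,e$, where $e(\vartheta)=\mathcal E\{\mathcal K(\cdot-\vartheta)\}$.

Each $e(\vartheta)$ is a weighted sum of independent centred subexponential variables. Both the largest weight and the sum of squared weights are $O(K/n)$. Bernstein's inequality gives $Q\{|e(\vartheta)|>t\}\le2\exp(-cnt^2/K)$ for $t\le1$. Since $e$ has degree at most $4K=o(n)$, its supremum is at most twice its maximum over the Fourier frequencies. A union bound finishes the proof. $\square$

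We use two published results for a vector $\zeta$ of independent standardised variables with bounded eighth moments. First, by Whittle (1960),
$$\mathrm E(b^{\rm t}\zeta)^4\le C|b|^4,\qquad\mathrm E(\zeta^{\rm t}M\zeta-\mathrm{tr}\,M)^4\le C\|M\|_{\rm HS}^4.\tag{8.1}$$
Second, if $M$ is symmetric with zero diagonal and $\|M\|/\|M\|_{\rm HS}\to0$, then $\zeta^{\rm t}M\zeta/(\sqrt2\|M\|_{\rm HS})\to_d\mathrm N(0,1)$ (de Jong, 1987, Theorem 5.2).

*Proof of Proposition 4.2.* All the random quantities are functions of $I$, so by Theorem 3.2 we may work under $Q$. By linearity it suffices to treat a fixed $w$. By (3.1), $B_k\le C\sum_{j>k}a_j^2=o(1/k)$ uniformly for $k\ge q$, and so $\max L(k)\to0$. It also follows that
$$\sup|A_K-A|\le K^{1/2}|A_K-A|_2+\sum_{j>K}|a_j|\to0.$$
Put $\eta=C\epsilon^{1/2}$, and note that $\eta K^{1/2}\to0$.

*Step 1: linearisation.* Define $\xi\in\mathcal P_K$ by $\langle\xi,p\rangle=-\mathcal E(A_K\bar p)$ for $p\in\mathcal P_K$. Let $b_k=A_k-A_K$, which is orthogonal to $\mathcal P_k$ and has $\|b_k\|^2\le B_k$. For $p\in\mathcal P_k$ the normal equations read
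$$0=\mathbb I(\hat A_k\bar p)=\langle\hat A_k-A_k,p\rangle-\langle\xi,p\rangle+\mathcal E(D_k\bar p).$$
On the event of Lemma 8.1 we thus have, for all $k\le K$,
$$D_k=b_k+\Pi_k\xi+r_k,\qquad\|r_k\|\le\eta\|D_k\|.\tag{8.2}$$

*Step 2: the covariance of $\xi$.* We can write $\xi=n^{-1/2}S\zeta$, where $\zeta$ contains the standardised ordinates and $S$ is a linear map into $\mathcal P_K$. Averaging over the Fourier frequencies is exact for degrees below $n$, so
$$n\,\mathrm E\langle\xi,p\rangle^2=2\int(\mathrm{Re}\,\bar A_Kp)^2\tilde f^2.$$
Let $\sigma_K^2=\sigma^2+B_K$ and $f_K=\sigma_K^2/|A_K|^2$. If $\tilde f$ is replaced by $f_K$, the right side becomes
$$\sigma_K^4\int\{|p/A_K|^2+\mathrm{Re}(p/A_K)^2\}=\sigma_K^2\|p\|^2.$$
Here we used that $p/A_K$ is analytic and vanishes at zero, and that $f_K$ and $f$ have the same autocovariances up to lag $K$.

We have $|\tilde f^2-f_K^2|_2=o(K^{-1/2})$. So the Toeplitz matrix of this function, of size $2K+1$, has Hilbert–Schmidt norm $o(1)$. Since the map $p\mapsto\mathrm{Re}\,\bar A_Kp$ is bounded,
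$$\|SS^*-\sigma^2\mathrm{Id}\|_{\rm HS}\to0.\tag{8.3}$$

*Step 3: traces.* For fixed $l\ge1$, the operator $p\mapsto\Pi_k(z^lp)$ on $\mathcal P_k$ sends $z^j$ to $z^{j+l}$ when $j\le k-l$. In the monomial basis it therefore has at most $l$ nonzero diagonal entries. These are bounded, because $\|\cdot\|$ and $|\cdot|_2$ are equivalent. Negative $l$ follow by taking adjoints. Also, $(\mathrm{Id}-\Pi_k)w\Pi_k$ has rank at most $2h$. Hence
$$\mathrm{tr}(\Pi_kw\Pi_k)=k\int w+O(1),\qquad\mathrm{tr}\{(\Pi_kw\Pi_k)^2\}=k\int w^2+O(1).\tag{8.4}$$

*Step 4: uniform expansions.* The variables $\|\Pi_k\xi\|_w^2$ and $\langle\Pi_k\xi,\xi\rangle_w$ are quadratic forms in $\zeta$, with Hilbert–Schmidt norms $O(k^{1/2}/n)$. By (8.3) and (8.4), both have mean $\sigma^2(k/n)\int w+o(k/n)$. The variables $\langle b_k,\Pi_k\xi\rangle_w$ and $\langle b_k,\xi\rangle_w$ are centred linear forms with variances $O(B_k/n)$.

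By (8.1), each of these four deviates from its mean by more than $\delta L(k)$ with probability at most $C\delta^{-4}k^{-2}$. The sum of these bounds over $k\ge k_0$ tends to zero. Together with (8.2) and $B_K=o(L^*)$, this proves (i). Since $\eta\|\xi\|=o_P(n^{-1/2})$, it also gives
$$\langle D_k,\xi\rangle_w=\sigma^2(k/n)\int w+o_P\{L(k)\}.\tag{8.5}$$

*Step 5: proof of (iii).* Each of the first $h$ coefficients of $\Pi_k\xi$ has fourth moment $O(n^{-2})$. The same union bound makes them $o_P\{L(k)^{1/2}\}$. For $1\le l\le h$, the $l$th coefficient of $b_k/A$ is $\sigma^{-2}\langle b_k,z^lA\rangle$. By orthogonality to $\mathcal P_k$, its modulus is at most $C\|b_k\|(\sum_{j>k_0-h}a_j^2)^{1/2}=o(\|b_k\|)$. Multiplying by $A$ gives the same bound for the first $h$ coefficients of $b_k$. The remainder $r_k$ is covered by (8.2).

Next, by (i) and (8.5),
$$\hat\sigma_k^2=\mathbb I(|A_K|^2)-2\langle\xi,D_k\rangle+\mathbb I(|D_k|^2)=\sigma^2+O_P\{n^{-1/2}+L(k)\}.\tag{8.6}$$
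Further, $\Pi_{q+h}D_k=\Pi_{q+h}\xi+\Pi_{q+h}r_k$ has squared norm $O_P\{q/n+\eta^2L(k)\}$. This is $o_P\{L(k)/q\}$, because $q^2=o(k_0)$ and $q\eta^2\to0$. This proves (iii).

Taking $k=q$ in (8.2) gives $\|\hat A_q-A_q\|^2=O_P(q/n+\eta^2)=o_P(1/q)$. Then $\hat\sigma_q^2=\|\hat A_q\|^2+o_P(1)=\sigma^2+o_P(1)$, which proves the final assertion.

*Step 6: proof of (ii).* Expand $\mathbb I(|D_k-D_K|^2w)$ into three terms. By Lemma 8.1 and (i), $\mathbb I(|D_k|^2w)=R_w(k)+o_P\{L(k)\}$. By the lemma and (8.2), the cross term $\mathbb I(D_k\bar D_Kw)$ differs from $\langle D_k,\xi\rangle_w$ by $O(\eta\|D_k\|\,\|D_K\|)=o_P\{L(k)\}$. In view of (8.5) and (8.6), the expansion in (ii) holds with
$$N_n(w)=\frac{n\,\mathbb I(|D_K|^2w)-K\hat\sigma_K^2\int w}{\sigma^2(2K)^{1/2}}=\frac{\zeta^{\rm t}M\zeta-K\sigma^2\int w}{\sigma^2(2K)^{1/2}}+o_P(1),$$
where $M=S^*\Pi_Kw\Pi_KS$. The second equality uses $\eta K^{1/2}\to0$ and $L(K)=O(K/n)$.

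By (8.3) and (8.4),
$$\|M\|=O(1),\qquad\mathrm{tr}\,M=K\sigma^2\int w+o(K^{1/2}),\qquad\|M\|_{\rm HS}^2=K\sigma^4\int w^2+o(K).$$
Since $\sup|p|\le CK^{1/2}\|p\|$ on $\mathcal P_K$, each column of $S$ has squared norm $O(K/n)$. So $\sum_jM_{jj}^2=O(K^2/n)\to0$, and the centred diagonal part of the quadratic form is negligible. De Jong's theorem, applied to the off-diagonal part, gives $N_n(w)\to_d\mathrm N(0,\int w^2)$. $\square$
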